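# The Limits of Policy Learning with Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules that maximize a simultaneous lower confidence band for welfare pay a critical value that grows with the policy menu. This paper shows that no method avoids that payment. For every convex menu of budget allocations and every covariance matrix of the estimates, the signal needed to find an allocation that beats a benchmark equals the critical value, up to constants and a factor $\log^{5/2}(2\kappa)$. Here $\kappa$ is the ratio of the largest to the smallest standard error on the menu, and the factor has no other dependence on dimension. The same argument determines, to the same accuracy, the least regret guarantee that is concave in the standard error of the comparison policy. One rule on the efficient decision frontier attains this guarantee at all levels of precision and reports a valid lower bound on its welfare. A logarithmic factor is unavoidable, and without convexity the gap can be a power of $\kappa$.

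**Keywords:** budget allocation, minimax lower bounds, risk-aware policy learning, stochastic localization

**JEL classification codes:** C12, C44, C52.

## 1. Introduction

A decision maker (DM) must divide a budget among programs whose returns she knows only through noisy estimates. She would like to do nearly as well as any allocation whose return is measured precisely, and she would like to say what her choice will deliver. How much evidence does this take? How should she trade estimated welfare against precision?

Chernozhukov, Lee, Rosen, and Sun (2025), henceforth CLRS, propose an answer. Their PoLeCe rule subtracts $q$ standard errors from each welfare estimate and picks the largest result, where $q$ makes the lower bounds valid over the whole menu at once. Its regret is about $q$ times the standard error of the comparison policy. The corresponding bound for empirical welfare maximization (EWM) involves the largest standard error on the menu.

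It is natural to suspect that $q$ is wasteful. With $J$ independently estimated programs, $q$ is about $\sqrt{J/2}$, because the band covers every allocation although only one is chosen. The DM could instead split the sample, shrink her estimates, screen out poor programs, or give up the reported bound. CLRS develop a screening rule to reduce $q$. They also leave the general choice of penalty to the DM.

This paper determines what all such methods can guarantee, separately for each menu and covariance matrix. There are three findings.

1. *The critical value is necessary.* PoLeCe finds and certifies an allocation that beats a benchmark once some allocation exceeds it by about $q$ standard errors. If the margin is smaller by a factor of order $\log^{5/2}(2\kappa)$, no rule can reliably find one, even without certifying it.
2. *There is an optimal tradeoff between welfare and precision.* Among regret guarantees that are concave in the standard error, there is a least one, up to the same type of factor. A single nonlinear penalty attains it.
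3. *Reversible reforms are cheaper.* Suppose the benchmark is a status quo from which the DM can move both ways in $\ell$ directions. These directions cost $\ell^{1/4}$ standard errors, where PoLeCe pays $\ell^{1/2}$. The remaining directions cost their full critical value, again up to a logarithmic factor.

The main contribution is the lower bound behind all three findings. The usual argument would confine the DM to the precisely estimated policies and show that choosing among them is hard. But she is not confined to them. A faint signal about diversified allocations can be exploited by a concentrated one, and the concentrated allocations cannot be made unattractive, since the diversified ones are their averages. Section 3.4 shows that this leverage can reduce regret by a power of $\kappa$. The proof must therefore construct, for an arbitrary convex menu, returns under which good allocations exist but none looks good after the data are seen.

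The paper relates to three strands of literature. The first is statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Manski (2021) discusses decisions that optimize against a confidence set. Andrews and Chen (2025) show that such decisions form an essentially complete class among certified decisions, but that result does not single out a confidence set. The results here justify a specific band against all decision rules.

The second strand concerns variance penalties and pessimism in offline learning (Maurer and Pontil, 2009; Jin, Yang, and Wang, 2021). The closest lower bounds are those of Xiao et al. (2021), for independent arms, and of Zanette, Wainwright, and Brunskill (2021) and Li, Ma, and Srebro (2022), for linear models. The linear bounds hold for problems constructed to be hard, so they do not say whether the DM's own problem is hard. Di et al. (2026) characterize minimax regret for each fixed convex reward class, but their criterion does not adapt to the precision of the comparison policy. Blanchard, Carpentier, and Gutzeit (2018) and Wei, Wainwright, and Guntuboyina (2019) study tests of convex hypotheses. Such tests ask whether an improvement exists, which differs from finding one (Bastani, Bastani, and Chen, 2026). I know of no earlier lower bound for precision-dependent regret that is tight, up to logarithms, for every convex menu.

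The third strand is convex geometry. The proof uses the stochastic localization of Eldan (2013), with a Gaussian comparison of the kind in Eldan and Lehec (2014) and Bizeul and Klartag (2025). Its first step is a variant of the maximal Gaussian measure position of Bobkov (2011). Paouris and Pathak (2026) combine that position with localization to bound mean widths; see also Bizeul (2026). I claim no novelty for this machinery. Those results allow a linear change of coordinates and lose logarithms of the dimension. Here the covariance matrix fixes the geometry, and the loss must be free of dimension.

Section 2 introduces regret curves and the proposed rule. Section 3 gives the lower bounds and examines the role of the policy class. Section 4 discusses computation and applications, and Section 5 concludes. All proofs are in the appendix.

## 2. Regret and Precision

### 2.1. Setting

The DM chooses from a compact convex menu $\Pi\subset\mathbb R^J$ containing a nonzero point. Welfare and its estimate are
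$$
V(\pi)=\pi'R,\qquad \widehat V(\pi)=\pi'\widehat R,\qquad \widehat R\sim N(R,\Sigma).
$$
The returns $R\in\mathbb R^J$ are unrestricted, and $\Sigma$ is known and positive definite. This is the idealized allocation model of CLRS, with $\Sigma=\Omega/n$. A lower bound in this model also holds in any larger model. A *rule* $\widehat\pi$ is any measurable, possibly randomized, map from $\widehat R$ to $\Pi$.

Write $s(\pi)=\sqrt{\pi'\Sigma\pi}$, and let $\underline s$ and $\bar s$ be its smallest and largest values on $\Pi$. When $\underline s>0$, put
$$
\kappa=\frac{\bar s}{\underline s},\qquad Z_\pi=\frac{\widehat V(\pi)-V(\pi)}{s(\pi)},\qquad w=\mathrm E\max_{\pi\in\Pi}(Z_\pi)_+ .
$$
PoLeCe maximizes $\widehat V(\pi)-q_{1-\alpha}s(\pi)$, where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\max_\pi Z_\pi$. By Gaussian concentration, $q_{1-\alpha}\le w+\sqrt{2\log(1/\alpha)}$.

Throughout, $\alpha,\beta\in(0,1/6]$, and $z_u$ is the standard normal $u$-quantile. The letter $g$ denotes a standard normal vector. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

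### 2.2. Regret Curves

Call $r:[0,\bar s]\to[0,\infty)$ a *regret curve* of the rule $\widehat\pi$ if
$$
\Pr\nolimits_R\{V(\pi)-V(\widehat\pi)\le r(s(\pi))\}\ge 2/3\qquad\text{for all }R\text{ and all }\pi\in\Pi. \tag{1}
$$
CLRS state their regret bound for an optimal comparison policy. Their argument applies to any fixed $\pi$ and gives PoLeCe the linear curve $r(s)=(q_{1-\alpha}+z_{1-\beta})s$. I study this stronger form, which stays informative when the best policy is noisy but a nearly best one is precise.

Call $r$ *sublinear* if $r(s)$ is nondecreasing and $r(s)/s$ is nonincreasing. This covers linear curves, constant curves, and all nondecreasing concave curves.

The relevant measure of complexity at precision $\sigma>0$ is
$$
\omega(\sigma)=\mathrm E\max_{\pi\in\Pi}\ \frac{\sigma\,\{\widehat V(\pi)-V(\pi)\}_+}{\max\{s(\pi),\sigma\}} . \tag{2}
$$
This function is sublinear and does not depend on $R$. For $\sigma\le\underline s$ it equals $w\sigma$, the leading term of the PoLeCe bound. At $\sigma=\bar s$ it is the expected largest overestimate of welfare, which governs the regret of EWM.

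### 2.3. A Rule for All Levels of Precision

Put $\psi(0)=0$ and, for $0<s\le\bar s$,
$$
\psi(s)=2\omega(s)+2s\sqrt{2\log(1/\alpha)+4\log\{2+\log_2(\bar s/s)\}} .
$$
Let $\widehat\pi_\psi$ maximize $\widehat V(\pi)-\psi(s(\pi))$, and let $LV$ be the maximized value.

**Proposition 1 (Reporting Guarantee and Regret Bound).** *The penalty $\psi$ is sublinear and strictly increasing. For every $R$, $V(\widehat\pi_\psi)\ge LV$ with probability at least $1-\alpha$. For every $R$ and $\pi\in\Pi$, with probability at least $1-\alpha-\beta$,*
$$
V(\pi)-V(\widehat\pi_\psi)\le V(\pi)-LV\le r_\psi(s(\pi)),\qquad r_\psi(s):=\psi(s)+z_{1-\beta}\,s .
$$

Since $\psi$ is strictly increasing, the rule selects a point on the efficient decision frontier of CLRS. Proposition 1 is a standard localization argument (see Koltchinskii, 2006). The substance of the paper is its converse.

## 3. Formal Limits

### 3.1. Beating a Benchmark

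All the lower bounds follow from one result about cones. For a closed convex cone $\mathcal C\subset\mathbb R^d$, define
$$
\phi(x)=\max\{\langle a,x\rangle:a\in\mathcal C,\ \|a\|\le1\},\qquad w(\mathcal C)=\mathrm E\,\phi(g).
$$
Say that $\mathcal C$ has *aperture at most* $\kappa$ if some unit vector $e$ satisfies $\|a\|\le\kappa\langle a,e\rangle$ for all $a\in\mathcal C$.

**Proposition 2 (Main Lower Bound).** *Let $\mathcal C\ne\{0\}$ be a closed convex cone in $\mathbb R^d$ with aperture at most $\kappa$, and let $Y\sim N(\theta,I_d)$. For every measurable, possibly randomized, choice $\widehat a(Y)\in\mathcal C$, there is a $\theta$ such that*
$$
\phi(\theta)\ge\frac{c\,w(\mathcal C)}{\log^{5/2}(2\kappa)}-5\qquad\text{and}\qquad \Pr\nolimits_\theta\{\langle\widehat a,\theta\rangle>0\}<\frac23 .
$$

The proof uses a normal prior. If $\theta=\mu+Lg$ for a small symmetric matrix $L$, the posterior mean is distributed approximately as $\mu+L^2g$. Suppose that $\mu+L^2g$ usually lies in the polar cone $\{\phi=0\}$, while $\mu+Lg$ lies far from it. Then large improvements exist, but none has posterior probability above one half. The work lies in fitting a normal distribution inside an arbitrary polar cone tightly enough for this to happen.

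Now let $\Pi$ be a menu of budget shares, and fix a benchmark $v_0\in\mathbb R$. Define the *margin*
$$
\Delta(R)=\max_{\pi\in\Pi}\frac{V(\pi)-v_0}{s(\pi)} .
$$

**Proposition 3 (Necessity of the Critical Value).** *Let $\Pi$ be any compact convex subset of the probability simplex, and let $\Sigma$ be any positive definite matrix.*

*(i) If $\Delta(R)>w+\sqrt{2\log(1/\alpha)}+z_{1-\beta}$, then with probability at least $1-\alpha-\beta$ both the welfare of PoLeCe and its reported bound exceed $v_0$.*

*(ii) For every rule there is an $R$ with $\Delta(R)\ge c\,w/\log^{5/2}(2\kappa)-5$ and $\Pr_R\{V(\widehat\pi)>v_0\}<2/3$.*

Part (i) follows from the reporting guarantee of CLRS. In part (ii), the rule may be designed for the given benchmark and need not report anything. Margins grow like $\sqrt n$, while $w$ and $\kappa$ do not depend on $n$. So when $w\ge C\log^{5/2}(2\kappa)$, no method can match the guarantee in (i) with less than a fraction of order $\log^{-5}(2\kappa)$ of the data.

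### 3.2. Regret Bounds

**Proposition 4 (The Least Regret Curve).** *Let $\Pi$ be any compact convex menu and $\Sigma$ any positive definite matrix. If $r$ is a sublinear regret curve of some rule, then*
$$
r(\sigma)\ \ge\ \frac{c\,\omega(\sigma)}{\log^{5/2}(2\bar s/\sigma)}-5\sigma\qquad\text{for every }\sigma\in(0,\bar s]. \tag{3}
$$
*Consequently, with a constant depending only on $\alpha$ and $\beta$,*
$$
r_\psi(\sigma)\le C_{\alpha,\beta}\,\log^{5/2}(2\bar s/\sigma)\,\{r(\sigma)+\sigma\}\qquad\text{for every }\sigma\in(0,\bar s]. \tag{4}
$$

Taking $\sigma=\underline s$ in (3) shows that every linear regret curve $r(s)=ks$ has
$$
k\ge c\,w/\log^{5/2}(2\kappa)-5 .
$$
The PoLeCe bound improves on the EWM bound by a factor of up to $\kappa$. Any further improvement in its slope is at most logarithmic in $\kappa$.

Inequality (4) says more. One might expect that guarding against precise competitors and guarding against noisy ones call for different rules. Among sublinear guarantees there is no such conflict beyond the logarithmic factor. The reporting guarantee also costs no more than this factor, because $\widehat\pi_\psi$ provides one and its competitors need not.

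### 3.3. Improving on a Status Quo

Let $\Pi$ be a polytope with more than one point, and let $\pi_0\in\Pi$ be a status quo whose welfare is unknown. Call a rule *safe* if
$$
\Pr\nolimits_R\{\widehat\pi\ne\pi_0,\ V(\widehat\pi)\le V(\pi_0)\}\le\alpha\qquad\text{for all }R.
$$
Let $\rho^*$ be the infimum of the numbers $\rho$ for which some safe rule has $\Pr_R\{V(\widehat\pi)>V(\pi_0)\}\ge2/3$ whenever
$$
\max_{\pi\ne\pi_0}\frac{V(\pi)-V(\pi_0)}{s(\pi-\pi_0)}\ge\rho .
$$

The standardized reforms $\Sigma^{1/2}(\pi-\pi_0)$ generate a closed convex cone $\mathcal C$. The reversible reforms form the subspace $\mathcal H=\mathcal C\cap(-\mathcal C)$, of dimension $\ell$. The cone $\mathcal C_1=\mathcal C\cap\mathcal H^\perp$ contains no line, so it has a finite aperture $\kappa_1$. Put $w_1=w(\mathcal C_1)$, and set $\kappa_1=1$ if $\mathcal C_1=\{0\}$.

**Proposition 5 (Evidence Needed for a Safe Reform).**
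$$
c\Big\{\ell^{1/4}+\frac{w_1}{\log^{5/2}(2\kappa_1)}\Big\}\ \le\ \rho^*\ \le\ C_\alpha\{\ell^{1/4}+w_1\}.
$$

PoLeCe applied to the gains over $\pi_0$ uses a critical value of order $\ell^{1/2}+w_1$. It is thus nearly optimal when the status quo is a vertex. It can be improved substantially when the status quo already funds most programs.

### 3.4. The Role of the Policy Class

Proposition 4 has three qualifications: the logarithm, the convexity of the menu, and the sublinearity of the curve. None can be dropped.

**Proposition 6 (Sharpness).** *Let $\Sigma=I$, and let $J$ be sufficiently large in (i) and (iii).*

*(i) On the simplex, where $\kappa=\sqrt J$, EWM has the regret curve $r(s)=C\,w\,s/\sqrt{\log\kappa}$.*

*(ii) There are compact nonconvex menus with arbitrarily large $\kappa$, and $w\ge\kappa$, on which EWM has the regret curve $r(s)=C\,w\,s/\sqrt\kappa$.*

*(iii) On the unit ball, where $\omega(\sigma)\ge\sigma\sqrt J/2$ for $\sigma\le1$, EWM has the regret curve $r(s)=C(\sqrt J\,s^2+1/\sqrt J)$.*

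By (i), the exponent $5/2$ cannot be lowered below $1/2$. I do not know the best exponent. By (ii), any argument that ignores convexity must lose a power of $\kappa$. In (iii), EWM beats $\omega$ at $\sigma=J^{-1/2}$ by a factor of order $\sqrt J$, with a curve that is not sublinear.

The lower bound concerns guarantees that hold for all comparison policies and depend on them only through their standard errors. Guarantees that use other features of the comparison policy can be smaller (Li, Ma, and Srebro, 2022). So can guarantees that cover only exactly optimal policies.

## 4. Implementation and Application

### 4.1. Computing the Rule

For a polytope menu, $\widehat\pi_\psi$ takes three steps.

1. *Computing the penalty.* For each simulated $g$, maximize $\langle a,g\rangle$ over $a\in\operatorname{conv}(\{0\}\cup\Sigma^{1/2}\Pi)$ subject to $\|a\|\le\sigma$. The expected value of this second-order cone program is $\omega(\sigma)$.
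2. *Computing the frontier.* For each $\sigma\in[\underline s,\bar s]$, maximize $\widehat V(\pi)$ subject to $s(\pi)\le\sigma$.
3. *Choosing a point.* Maximize the value in step 2, less $\psi(\sigma)$, over the scalar $\sigma$.

### 4.2. Public Funds and Treatment Choice

In the application of CLRS, $R$ collects marginal values of public funds, the estimates are independent, and $\Pi$ is the simplex. With $v_0=1$, Proposition 3 concerns finding an allocation whose benefits exceed its net cost. The relevant cone is the nonnegative orthant, whose aperture is at most $\sqrt J$ whatever the standard errors. The required margin is therefore $\sqrt J$ up to logarithms of $J$. The constants in the proof are far too small to be informative for six or eight programs, so the result describes how the problem scales.

For treatment choice with finitely many covariate cells, let $R$ collect the mean outcome of each treatment in each cell, weighted by cell size. Lotteries over any class of assignment rules form a polytope. In the Gaussian model, Propositions 4 and 5 then apply to every such class and every experimental design with nonsingular covariance.

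## 5. Conclusion

A simultaneous confidence band looks like a conservative way to choose a policy. For convex menus, its critical value measures the difficulty of the decision itself, up to a logarithm of the spread in standard errors. A localized version of the band gives one rule that attains, to the same accuracy, every attainable sublinear regret guarantee.

Two questions remain open. One is the best exponent of the logarithm, which lies between $1/2$ and $5/2$. The other is whether a similar result holds under partial identification, where worst-case welfare is no longer linear in the unknown parameter.

## Appendix A. Proofs

Lemmas 1–5 use the setting of Proposition 2. Write $w=w(\mathcal C)$, and let $\mathcal C^\circ=\{\phi=0\}$ be the polar cone. The function $\phi$ is convex, positively homogeneous, and 1-Lipschitz. The aperture condition gives
$$
\phi(x)\le\delta\quad\Longrightarrow\quad x-\kappa\delta e\in\mathcal C^\circ, \tag{5}
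$$
because $\langle a,x-\kappa\delta e\rangle\le\delta\|a\|-\delta\|a\|=0$ for $a\in\mathcal C$. In particular, $\mathcal C^\circ$ has nonempty interior. Matrix inequalities are in the positive semidefinite order, and $\|\cdot\|_F$ is the Frobenius norm.

Two known facts are used.

**(P)** Suppose a density on a convex set is proportional to $\exp\{\langle y,x\rangle-x'Qx/2\}$ with $Q\succ0$. Then $\operatorname{Var}f\le\mathrm E[\nabla f'Q^{-1}\nabla f]$ for locally Lipschitz $f$ (Brascamp and Lieb, 1976). In particular, its covariance is at most $Q^{-1}$.

**(M)** Let $W$ be a standard Brownian motion, and let $S_t$ be a bounded, continuous, adapted process of symmetric matrices with $S_t\succeq\delta I$, $\delta>0$. For convex Lipschitz $f$,
$$
\mathrm E f(\delta W_h)\le\mathrm Ef\Big(\int_0^hS_t\,dW_t\Big).
$$
See Bizeul and Klartag (2025, Proposition 3.2). It follows from Itô's formula applied to $\mathrm Ef(x+\delta\sqrt{h-t}\,g)$, which is convex in $x$.

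**Lemma 1 (Fitting a Normal Distribution to the Polar Cone).** *There are $b\in\mathbb R^d$ and $0\prec A\preceq I$ such that the density on $\mathcal C^\circ$ proportional to*
$$
\exp\{-\|x\|^2/4-(x-b)'A^{-1}(x-b)/4\} \tag{6}
$$
*has mean $b$ and covariance $A$. Moreover, $\|b\|^2=\operatorname{tr}(I-A)$.*

*Proof.* Let $\gamma_{b,A}$ be the $N(b,A)$ density, and consider $\int_{\mathcal C^\circ}\sqrt{\gamma_{0,I}\,\gamma_{b,A}}$. This is a positive smooth function of $b$ and $A\succ0$. It is at most the integral over $\mathbb R^d$, which equals
$$
\det(A)^{1/4}\det\{(I+A)/2\}^{-1/2}\exp\{-b'(I+A)^{-1}b/4\}.
$$
This bound tends to zero as $(b,A)$ leaves compact subsets of the parameter space, so a maximizer exists.

Let $X$ have density (6) at the maximizer. The first-order conditions say that the score of $\gamma_{b,A}$ has mean zero at $X$. Hence $\mathrm EX=b$ and $\operatorname{Cov}X=A$. By (P), $A\preceq2(I+A^{-1})^{-1}$, so $A\preceq I$.

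Since $\mathcal C^\circ$ is a cone, the integral of (6) over it is unchanged by the substitution $x\mapsto\lambda x$. Differentiating at $\lambda=1$ gives
$$
d=\tfrac12\mathrm E\|X\|^2+\tfrac12\mathrm E\,X'A^{-1}(X-b)=\tfrac12(\|b\|^2+\operatorname{tr}A)+\tfrac d2 .\qquad\square
$$

Define
$$
T=\{2A(I+A)^{-1}\}^{1/2},\qquad G_0=(I-A)/2,\qquad \nu=\operatorname{tr}G_0=\|b\|^2/2 .
$$
These matrices commute, and $A\preceq T^2\preceq T\preceq I$. Consequently
$$
\|I-T\|_F^2\le2\nu,\qquad\text{and}\qquad G_0\succeq\tfrac38I\ \text{ on eigenspaces of }T\text{ with eigenvalue at most }\tfrac12. \tag{7}
$$
The vector $U=T^{-1}(X-b)$ has mean zero and covariance $I-G_0\succeq I/2$. Its density on $\mathcal U=T^{-1}(\mathcal C^\circ-b)$ is proportional to $\exp\{\langle n_0,u\rangle-\|u\|^2/2\}$, where $n_0=-Tb/2$.

Now observe $\xi_t=tU+B_t$ for $t\le1$, where $B$ is an independent Brownian motion. The posterior density of $U$ on $\mathcal U$ is proportional to
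$$
\exp\{\langle n_0+\xi_t,u\rangle-(1+t)\|u\|^2/2\}. \tag{8}
$$
Let $m_t$ and $\Gamma_t$ be its mean and covariance. The innovation $W_t=\xi_t-\int_0^tm_u\,du$ is a Brownian motion. Put
$$
n_t=n_0+\xi_t-(1+t)m_t,\qquad G_t=I-(1+t)\Gamma_t .
$$

**Lemma 2 (Two Martingales).** *For $t\le1$:*

*(a) $dm_t=\Gamma_t\,dW_t$, and $b+Tm_t\in\mathcal C^\circ$.*

*(b) $dn_t=G_t\,dW_t$, and $T^{-1}n_t\in\mathcal C$.*

*(c) $0\preceq G_t\preceq I$, and $G_t=G_0+N_t-D_t$. Here $0\preceq D_t\preceq tI$ and $\mathrm E\operatorname{tr}D_t\le t\nu$. The process $N$ is a symmetric matrix martingale with $N_0=0$ and*
$$
\mathrm E\operatorname{tr}N_t^{2p}\le\nu\,(8pt)^p\qquad\text{for every integer }p\ge1 .
$$
*In particular, $\mathrm E\|G_t-G_0\|_F^2\le18t\nu$.*

*Proof.* Since $U$ has all moments, the filtering equations apply (Liptser and Shiryaev, 2001, Chapter 8). They give
$$
dm_t=\Gamma_t\,dW_t,\qquad d\Gamma_t=\sum_iH_i\,dW_{i,t}-\Gamma_t^2\,dt,
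$$
where $H_i=\mathrm E_t[(U-m_t)_i(U-m_t)(U-m_t)']$ and $\mathrm E_t$ is the posterior expectation. Part (a) follows because $b+Tm_t$ is a conditional mean of $X\in\mathcal C^\circ$.

The equation in (b) follows by substitution. For $x\in\mathcal C^\circ$ and $\delta\ge0$ we have $\mathcal U+\delta T^{-1}x\subset\mathcal U$. So the integral of (8) over the shifted set is largest at $\delta=0$. Differentiating there gives $\langle T^{-1}x,n_t\rangle\le0$. Hence $T^{-1}n_t\in\mathcal C^{\circ\circ}=\mathcal C$.

For (c), fact (P) gives $0\preceq G_t\preceq I$. Put $\Xi_i=-(1+t)H_i$. Then $dG_t=\sum_i\Xi_i\,dW_{i,t}-\Gamma_tG_t\,dt$, which defines $N$ and $D$. I claim that
$$
\sum_i\Xi_i^2\preceq4G_t . \tag{9}
$$
By (P), the bilinear form
$$
\mathcal E(f_1,f_2)=\mathrm E_t\langle\nabla f_1,\nabla f_2\rangle-(1+t)\operatorname{Cov}_t(f_1,f_2)
$$
is positive semidefinite. Fix $x$, and let $\Xi=\sum_ix_i\Xi_i$, $f_1(u)=\langle x,u\rangle$, and $f_2(u)=(u-m_t)'\Xi(u-m_t)$. Then
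$$
\mathcal E(f_1,f_1)=x'G_tx,\qquad\mathcal E(f_1,f_2)=\|\Xi\|_F^2,\qquad\mathcal E(f_2,f_2)\le4\|\Xi\|_F^2 .
$$
Cauchy–Schwarz gives $\|\Xi\|_F^2\le4x'G_tx$. By the symmetry of third moments, $\|\Xi\|_F^2=x'\sum_i\Xi_i^2x$. This proves (9).

Thus $N$ is a martingale. Since $0\preceq\Gamma_tG_t\preceq G_t\preceq I$, we obtain $\mathrm E\operatorname{tr}G_t\le\nu$ and the stated bounds on $D_t$.

Let $y_p(t)=\mathrm E\operatorname{tr}N_t^{2p}$. By (9), $y_1(t)\le4t\nu$. For symmetric $N$ and $\Xi$, the weighted arithmetic–geometric mean inequality in an eigenbasis of $N$ gives
$$
\operatorname{tr}(N^k\Xi N^{2p-2-k}\Xi)\le\operatorname{tr}(N^{2p-2}\Xi^2),\qquad 0\le k\le 2p-2 .
$$
Itô's formula and (9) then give $y_p(t)\le8p^2\int_0^ty_{p-1}$ for $p\ge2$. By induction, $y_p(t)\le\nu\,p!\,(8t)^p\le\nu(8pt)^p$.

Finally, $\mathrm E\|G_t-G_0\|_F^2\le2y_1(t)+2t\,\mathrm E\operatorname{tr}D_t\le18t\nu$. $\square$

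The moment bound is proportional to $\nu$ and does not involve $d$. This is why the final result is free of dimension.

**Lemma 3 (A Normal Distribution Almost Inside).** *Let $p\ge1$ be an integer, and let $H$ be a matrix with operator norm at most $1/(200\sqrt p)$. Then*
$$
\mathrm E\,\phi(b+THg)\le2^{-p}\sqrt\nu .
$$
*Moreover, $\sqrt\nu\ge w/400$.*

*Proof.* Let $h=1/(512p)$, and let $N_t^*$ be the positive part of the symmetric matrix $N_t-I/4$. Since $(1+t)\Gamma_t=I-G_0-N_t+D_t\succeq I/2-N_t$, we have $\Gamma_t+N_t^*\succeq I/8$. This process is bounded, because $N_t=G_t-G_0+D_t$ is.

The inequality $(x-1/4)_+^2\le16^px^{2p}$ and Lemma 2(c) give
$$
\mathrm E\|N_t^*\|_F^2\le\nu(128pt)^p\le4^{-p}\nu\qquad\text{for }t\le h .
$$
The function $f(u)=\phi(b+Tu)$ is convex and 1-Lipschitz, and $f(m_h)=0$ by Lemma 2(a). By (M),
$$
\mathrm Ef(W_h/8)\le\mathrm Ef\Big(m_h+\int_0^hN_t^*\,dW_t\Big)\le\mathrm E\Big\|\int_0^hN_t^*\,dW_t\Big\|\le2^{-p}\sqrt\nu .
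$$
Since $HH'\preceq(h/64)I$, the vector $W_h/8$ is distributed as $Hg$ plus an independent centered normal vector. Jensen's inequality gives the first claim.

For the second, take $p=1$ and $H=I/200$, and use (7):
$$
\frac w{200}=\mathrm E\,\phi\Big(\frac g{200}\Big)\le\frac{\sqrt\nu}2+\|b\|+\frac{\|I-T\|_F}{200}\le2\sqrt\nu .\qquad\square
$$

**Lemma 4 (Choosing a Scale).** *There are an integer $j_0\ge1$ with $2^{j_0}\le C\kappa$ and a number $\tau\in[2^{-j_0},1]$ with the following property. Let $P$ be the spectral projection of $T$ for $(\tau/2,\tau]$, and let $\eta=\operatorname{tr}(PG_0)/\nu$. Then*
$$
1\ge\eta\ge\tfrac18\max\{\tau,1/j_0\}.
$$

*Proof.* Fix $\delta\le1/2$. Let $F$ be the spectral projection of $T$ for $(0,\delta]$, let $k$ be its rank, and put $\zeta=F(n_{1/8}-n_0)$.

For $t\le1/8$, (7) and Lemma 2(c) give $F(\mathrm EG_t)F\succeq F/4$. Hence
$$
\mathrm E\|\zeta\|^2=\int_0^{1/8}\mathrm E\|FG_t\|_F^2\,dt\ge k/128 .
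$$
Since $\|FG_t\|_F^2\le k$, the Burkholder–Davis–Gundy inequality gives $\mathrm E\|\zeta\|^4\le Ck^2$. Hölder's inequality then gives $\mathrm E\|\zeta\|\ge c\sqrt k$.

On the other hand, $T^{-1}n_t$ lies in $\mathcal C$ and has mean $-b/2$. By the aperture condition,
$$
\mathrm E\|Fn_t\|\le\delta\,\mathrm E\|T^{-1}n_t\|\le\delta\kappa\,\mathrm E\langle T^{-1}n_t,e\rangle\le\delta\kappa\|b\|/2 .
$$
Thus $\mathrm E\|\zeta\|\le\delta\kappa\sqrt{2\nu}$, and so $k\le C\delta^2\kappa^2\nu$.

Let $j_0$ be the least positive integer for which this bound is at most $\nu$ at $\delta=2^{-j_0}$. At that $\delta$, $\operatorname{tr}(FG_0)\le k/2\le\nu/2$. The intervals $(2^{-j-1},2^{-j}]$, $0\le j<j_0$, therefore carry at least half of $\operatorname{tr}G_0$. Since $\sum_{j<j_0}(2^{-j}+1/j_0)/8<1/2$, one of them carries a share of at least $(2^{-j}+1/j_0)/8$. Take $\tau=2^{-j}$ for that interval. $\square$

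**Lemma 5 (A Normal Distribution Far Outside).** *Let $h=\eta/1000$ and $M=8/(\eta\sqrt h)$. Then*
$$
\{\mathrm E\,\phi(b+MTPg)^2\}^{1/2}\ge\frac{\tau\sqrt\nu}{6\eta}.
$$

*Proof.* I construct a random $a\in\mathcal C$ that is short and well correlated with $TPg$. The vector $T^{-1}n_h$ lies in $\mathcal C$, but it is long in the directions where $T$ is small. Those components will be averaged out exactly.

*Step 1: removing the small directions.* Let $F$ be the spectral projection of $T$ for $(0,\tau/2]$. Let $Q_t$ be the orthogonal projection onto the range of $G_tF$, and let $K_t=I-Q_t$. Then
$$
K_tG_tF=0\qquad\text{and}\qquad FG_tK_t=0. \tag{10}
$$
Since $P\preceq I-F$ and $\operatorname{tr}Q_t\le\operatorname{tr}F$,
$$
\|Q_tP\|_F^2\le\operatorname{tr}Q_t-\operatorname{tr}(Q_tF)\le\operatorname{tr}F-\operatorname{tr}(Q_tF)=\|K_tF\|_F^2 .
$$
By (7) and (10), $\tfrac38\|K_tF\|_F\le\|K_tG_0F\|_F\le\|G_t-G_0\|_F$. For $t\le h$, Lemma 2(c) therefore gives
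$$
\mathrm E\|Q_tP\|_F^2\le128t\nu\le0.13\,\eta\nu,\qquad 0.99\,\eta\nu\le\mathrm E\operatorname{tr}(PG_t)\le\eta\nu .
$$
Since $\|G_tP\|_F^2\le\operatorname{tr}(PG_t)$, we have
$$
\operatorname{tr}(PG_tK_tP)\ge\tfrac12\operatorname{tr}(PG_t)-\tfrac12\|Q_tP\|_F^2,\qquad\|G_tK_tP\|_F^2\le2\operatorname{tr}(PG_t)+2\|Q_tP\|_F^2 .
$$
Taking expectations,
$$
\mathrm E\operatorname{tr}(PG_tK_tP)\ge\eta\nu/4,\qquad\mathrm E\|G_tK_tP\|_F^2\le3\eta\nu . \tag{11}
$$

*Step 2: averaging.* Let $\widetilde W$ be a further independent Brownian motion, and define
$$
dB^1=K_t\,dW+Q_t\,d\widetilde W,\qquad dB^2=Q_t\,dW+K_t\,d\widetilde W .
$$
By Lévy's characterization, $B^1$ and $B^2$ are independent standard Brownian motions, and $dW=K_t\,dB^1+Q_t\,dB^2$. Hence $n_h=n_0+\zeta+\zeta'$, where
$$
\zeta=\int_0^hG_tK_tP\,dB^1,\qquad\zeta'=\int_0^hG_tK_t(I-P)\,dB^1+\int_0^hG_tQ_t\,dB^2 .
$$
Let $\mathcal F$ be the $\sigma$-field generated by $(PB^1_t)_{t\le h}$. By Itô's representation theorem, each square-integrable $\mathcal F$-measurable variable is a constant plus a stochastic integral against $PB^1$. It is therefore orthogonal to $\zeta'$, so $\mathrm E[\zeta'\mid\mathcal F]=0$. Since $\mathcal C$ is closed and convex,
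$$
a:=\mathrm E[T^{-1}n_h\mid\mathcal F]=-b/2+T^{-1}\mathrm E[\zeta\mid\mathcal F]\ \in\ \mathcal C .
$$

*Step 3: length and correlation.* By (10), $F\zeta=0$. On the kernel of $F$, the matrix $T^{-1}$ has norm at most $2/\tau$. Using (11) and $\eta\ge\tau/8$,
$$
\mathrm E\|a\|^2\le\frac\nu2+\frac{12h\eta\nu}{\tau^2}\le\frac{36\eta^2\nu}{\tau^2}.
$$
Take $g=B^1_h/\sqrt h$, so that $Pg$ is $\mathcal F$-measurable. By the Itô isometry and (11),
$$
\mathrm E\langle a,TPg\rangle=\mathrm E\langle\zeta,Pg\rangle\ge\sqrt h\,\eta\nu/4 .
$$
Also $\mathrm E\langle a,b\rangle=-\|b\|^2/2=-\nu$. Therefore
$$
\nu\le\mathrm E\langle a,b+MTPg\rangle\le\mathrm E\big[\|a\|\,\phi(b+MTPg)\big].
$$
Cauchy–Schwarz completes the proof. $\square$

### Proof of Proposition 2

Put
$$
p=j_0+\lceil\log_2(120\kappa)\rceil,\qquad\varepsilon=\frac1{200\sqrt p},\qquad\lambda=\frac\varepsilon{M^2\tau},\qquad L=\lambda MTP,\qquad\rho=\frac{\lambda\tau\sqrt\nu}{6\eta}.
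$$
Then $0\preceq L\preceq I$. Both $j_0$ and $p$ are at most $C\log(2\kappa)$, and $M^2=64000/\eta^3$. By Lemmas 3 and 4,
$$
\rho=c\,\eta^2\sqrt{\nu/p}\ \ge\ c\,w/\log^{5/2}(2\kappa). \tag{12}
$$
Draw $\theta$ from the prior
$$
\theta=\lambda b-(\rho/2)e+Lg .
$$

*A large improvement usually exists.* By Lemma 5 and homogeneity, $\phi(\lambda b+Lg)$ has second moment at least $\rho^2$. By (P), its variance is at most one, so its mean is at least $\rho-1$. By Chebyshev's inequality, it is at least $\rho-5$ with probability at least $0.9$. Since $\phi$ is 1-Lipschitz,
$$
\Pr\{\phi(\theta)\ge\rho/2-5\}\ge0.9 . \tag{13}
$$

*The posterior usually shows none.* Let $\bar\theta=\mathrm E[\theta\mid Y]$. Then $\bar\theta+(\rho/2)e$ is distributed as
$$
\lambda b+L^2(I+L^2)^{-1/2}g=\lambda(b+THg),\qquad H=\lambda M^2TP(I+L^2)^{-1/2}.
$$
The operator norm of $H$ is at most $\lambda M^2\tau=\varepsilon$. By Lemma 3,
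$$
\mathrm E\,\phi\{\bar\theta+(\rho/2)e\}\le\lambda2^{-p}\sqrt\nu\le6\cdot2^{j_0-p}\rho\le\frac\rho{20\kappa}.
$$
Markov's inequality and (5), with $\delta=\rho/(2\kappa)$, give $\Pr(\bar\theta\in\mathcal C^\circ)\ge0.9$.

Given $Y$ and the rule's randomization, $\langle\widehat a,\theta\rangle$ is normal, possibly degenerate, with mean $\langle\widehat a,\bar\theta\rangle$. This mean is nonpositive when $\bar\theta\in\mathcal C^\circ$. Hence $\Pr\{\langle\widehat a,\theta\rangle>0\}\le0.55$ under the prior.

By (13), some $\theta$ with $\phi(\theta)\ge\rho/2-5$ has success probability at most $0.55/0.9<2/3$. The claim follows from (12). $\square$

### Proof of Proposition 1

Write $x(s)$ for the expression under the square root in $\psi$. It is decreasing, so $\psi(s)/s$ is nonincreasing. Also $2x(s)+sx'(s)\ge8\log2-2/\log2>0$, so $s\sqrt{x(s)}$ is strictly increasing. The penalty is continuous, including at zero because $\omega(s)\le s\sqrt J$. Hence a maximizer exists.

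Let $\sigma_j=2^{-j}\bar s$ for $j\ge0$. At $\sigma=\sigma_j$, the maximum in (2) is a $\sigma_j$-Lipschitz function of a standard normal vector. By Gaussian concentration and a union bound, with probability at least $1-\alpha$ it is at most
$$
\omega(\sigma_j)+\sigma_j\sqrt{2\log\{(j+2)^2/\alpha\}}\qquad\text{for all }j\ge0 .
$$
If $s(\pi)\in(\sigma_{j+1},\sigma_j]$, this quantity is at most $\psi(s(\pi))$, by the sublinearity of $\omega$. On that event $\widehat V-V\le\psi(s)$ throughout $\Pi$, so $V(\widehat\pi_\psi)\ge LV$.

For fixed $\pi$, with probability at least $1-\beta$,
$$
LV\ge\widehat V(\pi)-\psi(s(\pi))\ge V(\pi)-r_\psi(s(\pi)).\qquad\square
$$

### Proof of Proposition 3

(i) Let $\pi$ attain the margin. With probability at least $1-\beta$, $\widehat V(\pi)-q_{1-\alpha}s(\pi)>v_0$, so the reported bound exceeds $v_0$. That bound is valid with probability at least $1-\alpha$.

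(ii) If the stated margin is nonpositive, take $R=v_0\mathbf 1$. Otherwise, let $\mathcal C$ be the cone generated by $\Sigma^{1/2}\Pi$. Let $e$ be the direction of the shortest point of $\Sigma^{1/2}\Pi$. By convexity, $\langle\Sigma^{1/2}\pi,e\rangle\ge\underline s$ on $\Pi$, so the aperture is at most $\kappa$. Also $w(\mathcal C)=w$.

Put $\theta=\Sigma^{-1/2}(R-v_0\mathbf 1)$ and $Y=\Sigma^{-1/2}(\widehat R-v_0\mathbf 1)$. Then $\langle\Sigma^{1/2}\pi,\theta\rangle=V(\pi)-v_0$ and $\phi(\theta)=\Delta(R)_+$. Apply Proposition 2. $\square$

### Proof of Proposition 4

Fix $\sigma$. Let $\mathcal C\subset\mathbb R^{J+1}$ be the cone generated by the points $(\Sigma^{1/2}\pi,\sigma)$, $\pi\in\Pi$. It is closed and convex. Taking $e$ to be the last coordinate vector shows that its aperture is at most $2\bar s/\sigma$. Jensen's inequality in the last coordinate gives
$$
w(\mathcal C)\ge\mathrm E\max_\pi\frac{\{\widehat V(\pi)-V(\pi)\}_+}{\sqrt{s(\pi)^2+\sigma^2}}\ge\frac{\omega(\sigma)}{\sqrt2\,\sigma}.
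$$

Write a point of $\mathbb R^{J+1}$ as $\theta=(\Sigma^{-1/2}R,-v/\sigma)$. The rule $\widehat\pi$ defines $\widehat a=(\Sigma^{1/2}\widehat\pi,\sigma)$, which ignores the last coordinate of $Y$ and satisfies $\langle\widehat a,\theta\rangle=V(\widehat\pi)-v$. Proposition 2 gives $R$ and $v$ such that $\Pr_R\{V(\widehat\pi)>v\}<2/3$ and
$$
\phi(\theta)\ge k:=\frac{c\,\omega(\sigma)}{\sigma\log^{5/2}(2\bar s/\sigma)}-5 .
$$
We may assume $k>0$. Then some $\pi\in\Pi$ has $V(\pi)-v\ge k\max\{s(\pi),\sigma\}$. Regret relative to $\pi$ is at least this large with probability above $1/3$. By (1) and sublinearity,
$$
k\max\{s(\pi),\sigma\}\le r(s(\pi))\le\frac{r(\sigma)}\sigma\max\{s(\pi),\sigma\}.
$$
This proves (3). Substituting (3) into the definition of $r_\psi$ gives (4). $\square$

### Proof of Proposition 5

Put $\theta=\Sigma^{-1/2}R$ and $Y=\Sigma^{-1/2}\widehat R$. Let $\phi_1$ be the function $\phi$ for $\mathcal C_1$, and let the subscript $\mathcal H$ denote projection onto $\mathcal H$. Since $\mathcal C=\mathcal H+\mathcal C_1$, we have $\phi(\theta)^2=\|\theta_{\mathcal H}\|^2+\phi_1(\theta)^2$.

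*Lower bound.* At $\theta=0$, a safe rule leaves $\pi_0$ with probability at most $1/6$. It therefore fails the $2/3$ requirement under any mixture whose law of $Y$ is at total variation distance less than $1/2$ from $N(0,I)$.

A single $\theta\in\mathcal C$ with $\|\theta\|=1/2$ gives $\rho^*\ge1/2$. If $\ell\ge1$, give $\theta$ independent equiprobable coordinates $\pm\ell^{-1/4}$ in an orthonormal basis of $\mathcal H$, as in Ingster and Suslina (2003). The chi-squared divergence is $\cosh(\ell^{-1/2})^\ell-1<1$, so $\rho^*\ge\ell^{1/4}$.

If $\mathcal C_1\ne\{0\}$, apply Proposition 2 in $\mathcal H^\perp$ to the projection of the chosen reform, treating $Y_{\mathcal H}$ as randomization. This gives $\rho^*\ge c\,w_1/\log^{5/2}(2\kappa_1)-5$. The three bounds together prove the claim.

*Upper bound.* Let $q_1=w_1+\sqrt{2\log(2/\alpha)}$, and use the following rule.

- If $\ell\ge1$ and $\|Y_{\mathcal H}\|^2$ exceeds the $(1-\alpha/2)$-quantile of $\chi^2_\ell$, move in the direction $Y_{\mathcal H}$.
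- Otherwise, if $\phi_1(Y)>q_1$, move in the direction that attains $\phi_1(Y)$.
- Otherwise keep $\pi_0$.

As in Yang et al. (2016), condition on the direction $u$ of $Y_{\mathcal H}$. Its length then has density proportional to $x^{\ell-1}\exp\{-x^2/2+x\langle u,\theta\rangle\}$. This is stochastically no larger than $\chi_\ell$ when $\langle u,\theta\rangle\le0$. So the first step errs with probability at most $\alpha/2$. The second errs only if $\phi_1(Y-\theta)>q_1$, which has probability at most $\alpha/2$. The rule is therefore safe.

Now suppose $\phi(\theta)\ge C_\alpha(\ell^{1/4}+w_1)$, and note that $\ell^{1/4}+w_1\ge(2\pi)^{-1/2}$. For large $C_\alpha$, either $\phi_1(\theta)\ge q_1+1$, or $\ell\ge1$ and $\|\theta_{\mathcal H}\|\ge C_\alpha\ell^{1/4}/2$. In the first case, $\phi_1(Y)>q_1$ with probability at least $5/6$. In the second, Chebyshev's inequality gives the same probability for the chi-squared test. So the rule makes an improving move with probability at least $5/6-\alpha\ge2/3$. $\square$

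### Proof of Proposition 6

(i) Here $w=\mathrm E\|g_+\|\ge\sqrt{J/(2\pi)}$. Let $\bar\Phi$ be the standard normal upper tail, and define $u$ by $J\bar\Phi(u)=1/10$. Then $u\sim\sqrt{2\log J}$, and $u\ge2$ for large $J$.

Put $k=31\sqrt J/u$. Fix $\pi$, and let $v=V(\pi)-k\|\pi\|$ and $x_j=(R_j-v)_+$. By Cauchy–Schwarz, $\|x\|\ge k$.

With probability at least $0.9$, no program with $R_j<v$ has $\widehat R_j>v+u$. The other programs exceed $v+u$ independently, with probabilities $p_j=\bar\Phi(u-x_j)$. If some $x_j\ge2u$, then $p_j\ge0.97$. Otherwise, use
$$
\bar\Phi(u-x)\ge\bar\Phi(u)e^{ux/2}\ge\bar\Phi(u)u^2x^2/8\qquad(0\le x\le u)
$$
at $x=\min(x_j,u)\ge x_j/2$. This gives $\sum_jp_j\ge u^2k^2/(320J)\ge3$.

In either case, some program with $R_j\ge v$ exceeds $v+u$ with probability at least $0.95$. So EWM attains welfare at least $v$ with probability at least $0.85$.

(ii) Take $m\ge16$ and $d\ge m^3$, and let
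$$
\Pi=\{(0,x):\|x\|=1\}\cup\{(\pm m,\sqrt m\,x):\|x\|=1\}\subset\mathbb R\times\mathbb R^d .
$$
Then $m\le\kappa\le2m$ and $w\ge\sqrt d/2\ge\kappa$. Write $R=(R_0,R_1)$, $\widehat R-R=(g_0,g_1)$, and $\rho=\|R_1\|$. EWM selects $(m\operatorname{sign}\widehat R_0,\sqrt m\,\widehat R_1/\|\widehat R_1\|)$. With probability at least $2/3$,
$$
|g_0|\le2,\qquad\|g_1\|\le3\sqrt d,\qquad\langle g_1,R_1\rangle\ge-2\rho .
$$
On this event, regret relative to a policy of the second kind is at most $4m+6\sqrt{md}\le10\sqrt{d/m}\,s(\pi)$.

A policy of the first kind has $s(\pi)=1$ and $V(\pi)\le\rho$. The first coordinate of EWM contributes at least $-2m$ to welfare. If $\rho<4$, regret is at most $4+2m+4\sqrt m$. If $\rho\ge4$, the other coordinates contribute at least $\sqrt m\rho^2/(2\rho+6\sqrt d)$, which is at least $\rho$ once $\rho\ge12\sqrt{d/m}$. Since $m\le\sqrt{d/m}$, regret is at most $14\sqrt{d/m}$ in all cases.

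(iii) Here $\omega(\sigma)=\sigma\mathrm E\|g\|$ for $\sigma\le1$, and EWM selects $\widehat R/\|\widehat R\|$. Let $\rho=\|R\|$ and $g=\widehat R-R$. For large $J$, with probability at least $2/3$,
$$
\|\widehat R\|\ge\sqrt J/2,\qquad\|g\|\le3\sqrt J,\qquad\langle g,R\rangle\ge-2\rho .
$$
Let $s=s(\pi)$, so that $V(\pi)\le s\rho$. On this event there are three cases.

- If $s>1/4$, regret is at most $2\|g\|\le96\sqrt Js^2$.
- If $\rho<4$, EWM has welfare at least $-2/\sqrt J$. Regret is then at most $4s+2/\sqrt J\le2\sqrt Js^2+4/\sqrt J$.
- If $s\le1/4$ and $\rho\ge4$, EWM has welfare at least $\rho^2/(2\rho+6\sqrt J)\ge\min\{\rho/4,\rho^2/(12\sqrt J)\}$. Regret is then at most $3\sqrt Js^2$. $\square$
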